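\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SG}{\mathtt{SGPO}}
\newcommand{\GR}{\mathtt{GRPO}}
\newcommand{\UG}{\mathtt{ungated}}

\title{\bf Stepwise Guidance Beats GRPO at Every Iteration:\\
Arbitrary Horizons, Group Sizes and Monotone Noisy Judges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) learns nothing from a group in which every response is wrong. Stepwise Guided Policy Optimization (SGPO) grades such a group by the position of each response's first error. \citet{Chen25} proved that SGPO has a higher success probability than GRPO at every iteration of the population dynamics, for two reasoning steps, two actions, groups of two and an exact judge. They left general horizons, action spaces and imperfect judges open. We prove the comparison for every horizon $H$, number of actions $K$ and group size $G$, and for every informative judge whose scores increase stochastically with the first-error position. For an exact judge and fixed $G$, we also determine the learning time of SGPO up to constant factors. With unit step size and uniform initialization, it reaches success probability $1-\delta$ in $\Theta(H^2(K+\log H+1/\delta))$ iterations, while GRPO needs $\Omega(K^H)$. Finally, the restriction to all-negative groups matters: if partial credit is used in every group, then GRPO eventually takes the lead for every $G\ge3$.
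\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards is a standard way to train language models to reason, and GRPO \citep{Shao24} is among its most common algorithms. GRPO samples several responses to a prompt and standardizes their rewards within the group. With binary rewards, a group that contains no correct response produces no update. On hard problems, most groups are of this kind.

\citet{Chen25} proposed SGPO to make use of these groups. A judge locates the first error in each response, and a later error earns a higher score. Their main theorem says that SGPO is ahead of GRPO after \emph{every} iteration. It concerns a single instance, with two steps, two actions per step, two samples per group and an exact judge. Its proof rests on the symbolic expansion of a large polynomial.

There are three obstacles to a general theorem. First, SGPO does not speed up every step. At a given policy it strengthens the update of the first step and weakens that of the last, so a coordinatewise comparison is unavailable. Second, for $G\ge3$ the standardized advantages depend nonlinearly on the numerical scores, and hence on the whole noise distribution of the judge. Third, SGPO makes the steps unequally reliable, so its future progress is not determined by its current success probability.

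Our approach replaces the judge by a single inequality. For every group size and every monotone judge, we show that the expected update is a rescaled mixture of two-sample updates with coarsened exact judges. This yields a weighted geometric-mean bound on the factors by which SGPO reweights the steps. The bound is enough to control the \emph{harmonic} mean of the stepwise success probabilities, which in turn controls their product.

\paragraph{Contribution.} We work with tabular softmax policies and population updates, as \citet{Chen25} do.
\begin{enumerate}
\item We prove that SGPO assigns strictly more probability than GRPO to every correct prefix at every iteration (Theorem~\ref{thm:main}). This holds for all $H,K,G\ge2$, all informative monotone judges, any common initial accuracy of the steps, and all step sizes $\eta\le H(K-1)/K$. The theorem of \citet{Chen25} is a special case. The proof uses no computer algebra.
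\item For fixed $G$ and an exact judge, we give matching upper and lower bounds on the learning time of SGPO (Theorem~\ref{thm:time}).
\item We show that the variant which also gives partial credit in mixed groups satisfies the per-iteration comparison if and only if $G=2$ (Theorem~\ref{thm:ungated}).
\end{enumerate}
Exponential benefits of step-level feedback are known in other models and for other criteria \citep{MHE26,Fu26}, and we do not claim that phenomenon as new. To our knowledge, the per-iteration comparison was known only for the two-step instance. Appendix~\ref{app:related} discusses related work.

\section{Preliminaries and Technical Background}
\paragraph{Reasoning model.} Fix a prompt and integers $H,K,G\ge2$. A response $\mathbf y$ consists of $H$ steps, each chosen from $K$ actions, and exactly one response is correct. The policy $\pi_\theta$ is a softmax with a separate logit for each prefix and action. Let $p_h$ be the probability of the correct action at step $h$ after a correct prefix. We write
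\[
\eps_h=1-p_h,\qquad x_h=\frac{\eps_h}{p_h},\qquad \ell_h=-\log p_h,\qquad P_h=\prod_{j\le h}p_j,\qquad J=P_H,
\]
with $P_0=1$. Thus $J$ is the success probability. Let $\tau$ be the position of the first error, with $\tau=H+1$ for the correct response. Its law $d_t=\PP(\tau=t)$ is
\[
d_h=P_{h-1}-P_h=x_hP_h\quad(h\le H),\qquad d_{H+1}=J .
\]
Logits at prefixes that contain an error do not affect this law and play no role below.

An initialization is \emph{balanced} if all $p_h$ equal some $p_0\in(0,1)$ and the wrong actions after each correct prefix are equally likely. The uniform policy is balanced, with $p_0=1/K$.

\paragraph{Policy optimization.} Given independent responses $\mathbf y_1,\dots,\mathbf y_G$ with rewards $r_1,\dots,r_G$ and mean reward $\bar r$, the advantages are
\begin{equation}\label{eq:adv}
A_i=\frac{r_i-\bar r}{\big(\frac1G\sum_{j}(r_j-\bar r)^2\big)^{1/2}},
\end{equation}
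with $A_i=0$ when all rewards agree. Following \citet{Chen25}, we study the on-policy population update
\begin{equation}\label{eq:pg}
\theta^{(k+1)}=\theta^{(k)}+\frac{\eta}{GH}\,\EE\Big[\sum_{i=1}^GA_i\nabla_\theta\log\pi_{\theta^{(k)}}(\mathbf y_i)\Big].
\end{equation}
GRPO uses the binary rewards $r_i=\one\{\tau_i=H+1\}$. Two constants appear throughout:
\[
\alpha=\frac{\eta K}{(K-1)H},\qquad \sigma=\sqrt{G-1}.
\]

\begin{remark}\label{rem:source}
The main theorem of \citet{Chen25} takes $H=K=G=2$, $p_0=\frac12$, $\eta=1$ and an exact judge. It states that both methods converge to the optimal policy, and that $p_1^{(k)}$ and $J^{(k)}$ are strictly larger under SGPO for all $k\ge1$.
\end{remark}

\section{Main Results}
We first describe the judges we allow. We then prove the per-iteration comparison, quantify the speedup, and examine partial credit in mixed groups. The supporting lemmas are proved in Appendix~\ref{app:proofs}.

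\subsection{An Imperfect Step-wise Judge}
A \emph{judge} is a family of distributions $Q_1,\dots,Q_H$ on $[0,1)$. A response with first error at step $h$ receives a score drawn from $Q_h$, independently of everything else. The judge is
\begin{itemize}[nosep]
\item \emph{monotone} if $Q_h((s,1))$ is nondecreasing in $h$ for every $s$;
\item \emph{informative} if $Q_1\ne Q_H$;
\item \emph{exact} if the scores are deterministic and strictly increasing in $h$.
\end{itemize}
With correct error localization, the sigmoid score of \citet{Chen25} is an exact judge. A judge remains monotone if it shifts the reported position by independent noise of any law, biased or not, and clips it to $\{1,\dots,H\}$. It also remains monotone if it ignores the response with some fixed probability and guesses. We assume no lower bound on its accuracy.

\emph{SGPO} uses the judge's scores as rewards in \eqref{eq:adv} when all $G$ responses are wrong, and binary rewards otherwise. \emph{Ungated SGPO} always gives a correct response reward $1$ and a wrong response its score.

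\begin{remark}
\citet{Chen25} define their reward for every response, but apply it only to all-negative groups in their experiments. For $G=2$ the advantages depend only on the order of the rewards, so the two versions coincide.
\end{remark}

\subsection{Accelerating Learning at Every Iteration}
For each of the three methods, define at the current policy
\[
\bar A(t)=\EE[A_1\mid\tau_1=t],\qquad W_h=\sum_{t=h+1}^{H+1}d_t\big(\bar A(t)-\bar A(h)\big).
\]
Lemma~\ref{lem:update} shows that, from a balanced initialization, \eqref{eq:pg} becomes
\begin{equation}\label{eq:update}
x_h^+=x_he^{-\Delta_h},\qquad \Delta_h=\alpha\eps_hW_h,
\end{equation}
where $+$ denotes the next iterate. For a monotone judge it also gives
\begin{equation}\label{eq:Wbounds}
W_1\ge\dots\ge W_H\ge\sigma J^G,\qquad W_h\le2\sigma P_h,\qquad \eps_hW_h\le\tfrac12 .
\end{equation}
Under GRPO, every $W_h$ equals
\[
w(J):=\EE\sqrt{S/(G-S)},\qquad S\sim\mathrm{Bin}(G-1,J).
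\]
Hence GRPO stays balanced. We denote its common step accuracy by $q^{(k)}$. The odds $1/q^{(k)}-1$ evolve by the map
\[
\Psi(x)=x\exp\Big(-\alpha\,\frac{x}{1+x}\,w\big((1+x)^{-H}\big)\Big).
\]
In the following theorem, $p_h^{(k)}$ denotes the iterates of SGPO.

\begin{theorem}\label{thm:main}
Let $H,K,G\ge2$ and let the judge be monotone and informative. Run SGPO and GRPO from the same balanced initialization with step size $0<\eta\le H(K-1)/K$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item both methods learn the correct response: $q^{(k)}\to1$ and $p_h^{(k)}\to1$ for every $h$;
\item for all $k\ge0$, we have $p_1^{(k)}\ge\dots\ge p_H^{(k)}$ and
\[
\frac1H\sum_{h=1}^H\frac1{p_h^{(k)}}\le\frac1{q^{(k)}};
\]
\item for all $k\ge1$ and $1\le h\le H$, we have $p_1^{(k)}\cdots p_h^{(k)}>(q^{(k)})^h$. In particular, $J_\SG^{(k)}>J_\GR^{(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
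The step-size condition says that $\alpha\le1$, so $0<\Delta_h\le\frac12$ by \eqref{eq:Wbounds}.

\emph{Part (i).} Under either method every $p_h$ increases, and
\begin{equation}\label{eq:growth}
\frac1{x_h^+}-\frac1{x_h}\ge\frac{\Delta_h}{x_h}=\alpha p_hW_h\ge\alpha\sigma J^{G+1}\ge\alpha\sigma p_0^{H(G+1)} .
\end{equation}
Therefore $x_h^{(k)}=O(1/k)$.

\emph{Part (ii).} Let $z_h=-\log x_h$ and $\eps(z)=1/(1+e^z)$, so that $z_h^+=z_h+\alpha W_h\eps(z_h)$. The map $z\mapsto z+\alpha W_j\eps(z)$ has derivative at least $1-\Delta_j>0$ on $[z_j,\infty)$. If $h<j$ and $z_h\ge z_j$, it follows that
\begin{equation}\label{eq:order}
z_h^+\ge z_h+\alpha W_j\eps(z_h)\ge z_j^+ .
\end{equation}
This proves the ordering by induction.

For the second claim, let $\bar x=\frac1H\sum_hx_h$. We show that one SGPO step satisfies
\begin{equation}\label{eq:onestep}
\frac1H\sum_hx_h^+\le\Psi(\bar x).
\end{equation}
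Put
\[
\bar\ell=\log(1+\bar x),\qquad \bar J=e^{-H\bar\ell},\qquad B=\log(J/\bar J),\qquad \bar\Delta=\alpha\,\frac{\bar x}{1+\bar x}\,w(\bar J).
\]
Then $\Psi(\bar x)=\bar xe^{-\bar\Delta}$, and $B\ge0$ by the AM--GM inequality. By Lemma~\ref{lem:mixture},
\[
W_h=w(J)(1-\lambda+\lambda\omega_h),\qquad \omega_h>0,\qquad \sum_h\ell_h\log\omega_h\ge0,
\]
where $\lambda=\lambda(J)\in(0,1]$ is defined in Lemma~\ref{lem:w}. That lemma also gives $w(J)\ge e^{\lambda B}w(\bar J)$.

Let $R(\ell)=(e^\ell-1)^{3/2}e^{-\ell/2}$, so that $R(\ell_h)=x_h\sqrt{\eps_h}$. We have
\[
\sum_hR(\ell_h)\ge HR(\bar\ell),\qquad \sum_hR(\ell_h)\sqrt{\omega_h}\ge e^{-B/2}HR(\bar\ell).
\]
The first bound is Jensen's inequality for $x^{3/2}(1+x)^{-1/2}$, whose second derivative is $\frac34x^{-1/2}(1+x)^{-5/2}>0$. The second is Lemma~\ref{lem:key}. Using the concavity of the square root, these two bounds, and the convexity of the exponential, we obtain
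\begin{align*}
\sum_hx_h\sqrt{\Delta_h}
&\ge\sqrt{\alpha w(J)}\sum_hR(\ell_h)\big(1-\lambda+\lambda\sqrt{\omega_h}\big)\\
&\ge\sqrt{\alpha w(J)}\,HR(\bar\ell)\big(1-\lambda+\lambda e^{-B/2}\big)\\
&\ge\sqrt{\alpha w(J)}\,HR(\bar\ell)\,e^{-\lambda B/2}
\ \ge\ \sqrt{\alpha w(\bar J)}\,HR(\bar\ell)
\ =\ H\bar x\sqrt{\bar\Delta}.
\end{align*}
The function $s\mapsto e^{-s^2}$ is decreasing on $[0,\infty)$. It is concave on $[0,1/\sqrt2]$, which contains every $\sqrt{\Delta_h}$. Jensen's inequality with weights $x_h/(H\bar x)$ therefore yields
\[
\sum_h\frac{x_h}{H\bar x}\,e^{-\Delta_h}\le\exp\Big(-\Big(\sum_h\frac{x_h}{H\bar x}\sqrt{\Delta_h}\Big)^2\Big)\le e^{-\bar\Delta},
\]
which is \eqref{eq:onestep}.

In the coordinate $z=-\log x$, the map $\Psi$ reads $z\mapsto z+\alpha\eps(z)\,w((1-\eps(z))^H)$. Since $w$ is increasing, its derivative is at least $1-\alpha\eps(z)\,w((1-\eps(z))^H)$. This is at least $\frac12$ by \eqref{eq:Wbounds} applied to GRPO. So $\Psi$ is increasing. If $\bar x^{(k)}\le1/q^{(k)}-1$, which holds at $k=0$, then
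\[
\bar x^{(k+1)}\le\Psi(\bar x^{(k)})\le\Psi(1/q^{(k)}-1)=1/q^{(k+1)}-1 .
\]
Since $1+x_h=1/p_h$, this proves (ii).

\emph{Part (iii).} By Lemma~\ref{lem:update}(iv), $W_1>W_H$. The first inequality in \eqref{eq:order} is then strict for $(h,j)=(1,H)$, so $p_1^{(k)}>p_H^{(k)}$ for $k\ge1$. The ordering, the strict inequality between the geometric and harmonic means, and (ii) give
\[
\big(P_h^{(k)}\big)^{1/h}\ge\big(P_H^{(k)}\big)^{1/H}>\Big(\frac1H\sum_j\frac1{p_j^{(k)}}\Big)^{-1}\ge q^{(k)}.\qedhere
\]
\end{proof}

\begin{remark}
Since $H(K-1)/K\ge1$, the unit step size is always allowed, and Theorem~\ref{thm:main} contains the result in Remark~\ref{rem:source}. The proof treats each iteration separately, and \eqref{eq:order} preserves strict inequalities. The judge may therefore change over time, provided that it is always monotone and is informative at the first iteration. In particular, the lead persists if the judge is switched off partway through training, as in the experiments of \citet{Chen25}.
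\end{remark}

\subsection{Quantifying the Learning Time}
Let $T(\delta)=\min\{k:J^{(k)}\ge1-\delta\}$. The constants hidden in $O_G$ and $\Theta_G$ depend only on $G$.

\begin{theorem}\label{thm:time}
Start from the uniform policy, and let $0<\alpha\le1$ and $0<\delta\le\frac12$. For every exact judge,
\[
T_\SG(\delta)=\Theta_G\Big(\frac H\alpha\Big(K+\log H+\frac1\delta\Big)\Big),
\qquad\text{whereas}\qquad
T_\GR(\delta)\ge\frac{K^H-2}{\alpha\sigma H}.
\]
The lower bound on $T_\SG(\delta)$ holds for every monotone judge.
\end{theorem}

\begin{proof}
\emph{GRPO.} The common value $\Delta$ of the $\Delta_h$ is at most $\alpha\sigma J$ by Lemma~\ref{lem:update}(iii). Since $1+xe^{-\Delta}\ge(1+x)e^{-\Delta}$, we have $1/J^+\ge(1-H\Delta)/J\ge1/J-\alpha\sigma H$. The quantity $1/J$ must fall from $K^H$ to at most $2$, which gives the bound.

\emph{Lower bound for SGPO.} By \eqref{eq:Wbounds}, $\Delta_h\le2\alpha\sigma p_hd_h$. In one iteration, therefore,
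\begin{itemize}[nosep]
\item $\sum_hx_h$ falls by at most $\sum_hx_h\Delta_h\le2\alpha\sigma$;
\item $\sum_h\log(1/x_h)$ rises by $\sum_h\Delta_h\le2\alpha\sigma$;
\item each $1/x_h$ rises by at most $2\Delta_h/x_h=2\alpha p_hW_h\le4\alpha\sigma$.
\end{itemize}
Initially $x_h=K-1\ge1$. At time $T=T_\SG(\delta)$ we have $\sum_hx_h\le1/J-1\le2\delta\le1$. This implies $\sum_h\log(1/x_h)\ge H\log H$ and $\max_h1/x_h\ge H/(2\delta)$. Consequently,
\[
2\alpha\sigma T\ge H(K-1)-1\ge\frac{HK}4,\qquad 2\alpha\sigma T\ge H\log H,\qquad 4\alpha\sigma T\ge\frac H{2\delta}-1\ge\frac H{4\delta}.
\]

\emph{Upper bound for SGPO.} Let $\Phi=-\sum_h(x_h+\log x_h)$. Using $1-e^{-\Delta_h}\ge\Delta_h/2$, Lemma~\ref{lem:exact}, and $Gd_hP_{h-1}^{G-1}\ge P_{h-1}^G-P_h^G$, we get
\[
\Phi^+-\Phi\ge\frac12\sum_h(1+x_h)\Delta_h=\frac\alpha2\sum_hx_hW_h\ge\frac{\alpha}{2G\sigma}\sum_hd_hP_{h-1}^{G-1}\ge\frac{\alpha(1-J^G)}{2G^2\sigma}.
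\]
Let $T_0=T_\SG(\frac12)$, which is finite by \eqref{eq:growth}. Before time $T_0$, each increment of $\Phi$ is at least $\alpha/(4G^2\sigma)$. Moreover $\Phi^{(0)}\ge-2HK$, and $\Phi^{(T_0)}\le H\log(1+4\alpha\sigma T_0)$ by the third item above. With $s=\alpha T_0/H$, these facts give
\[
\frac s{4G^2\sigma}\le2K+\log H+\log(1+4\sigma s).
\]
Since $\log(1+4\sigma s)\le s/(8G^2\sigma)+O_G(1)$, we conclude that $s=O_G(K+\log H)$.

From time $T_0$ on, \eqref{eq:growth} shows that each $1/x_h$ gains at least $\alpha\sigma2^{-G-1}$ per iteration. After $O_G(H/(\alpha\delta))$ further iterations, every $x_h$ is at most $\delta/H$, and then $1-J\le\sum_hx_h\le\delta$.
\end{proof}

\subsection{Grading Mixed Groups}
Ungated SGPO uses more of the judge's information than SGPO does. Nevertheless, Theorem~\ref{thm:main}(iii) fails for it whenever $G\ge3$, even with an exact judge.

\begin{theorem}\label{thm:ungated}
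Let $H,K\ge2$, $G\ge3$ and $\eta>0$, and let the judge be monotone and informative. There is a constant $D>0$ such that, from any balanced initialization,
\[
J_\GR^{(k)}-J_\UG^{(k)}=D\,\frac{\log k}{k^2}+O\Big(\frac1{k^2}\Big)\qquad(k\to\infty).
\]
In particular, GRPO is strictly ahead for all sufficiently large $k$.
\end{theorem}

\begin{proof}
We derive an expansion that applies to both methods. Implicit constants may depend on everything except $k$. The bound \eqref{eq:growth} holds for any $\alpha>0$, so $E:=\sum_h\eps_h=O(1/k)$.

For $h,j\le H$, let $b_{hj}$ be the expectation of $A_1$ given that $\tau_1=h$, $\tau_2=j$ and all other responses are correct. Responses $2,\dots,G$ are all correct with probability $1-\sigma^2E+O(E^2)$, and a wrong first response then has advantage $-\sigma$. Exactly one of them is wrong, with first error at $j$, with probability $\sigma^2\eps_j+O(E^2)$. The remaining cases have probability $O(E^2)$. Hence
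\[
\bar A(h)=-\sigma+\sigma^2\sum_j(\sigma+b_{hj})\eps_j+O(E^2)\qquad(h\le H).
\]
Because $\sum_td_t\bar A(t)=\EE A_1=0$, we also have
\[
W_h=-\bar A(h)-\sum_{t\le h}d_t\big(\bar A(t)-\bar A(h)\big)=-\bar A(h)+O(E^2).
\]
Put $v_h=1/x_h$. By \eqref{eq:update},
\begin{align*}
v_h^+-v_h&=\alpha p_hW_h\big(1+\tfrac12\Delta_h+O(E^2)\big)\\
&=\alpha\sigma\Big[1+\Big(\frac{\alpha\sigma}2-1\Big)\eps_h-\sigma\sum_j(\sigma+b_{hj})\eps_j\Big]+O(E^2).
\end{align*}
Summing gives $v_h^{(k)}=\alpha\sigma k+O(\log k)$, so $\eps_h^{(k)}=1/(\alpha\sigma k)+O(k^{-2}\log k)$. Substituting this and summing again gives
\[
v_h^{(k)}=\alpha\sigma k+\gamma_h\log k+O(1),\qquad \gamma_h=\frac{\alpha\sigma}2-1-\sigma\sum_j(\sigma+b_{hj}).
\]
Since $J=\prod_h(1+1/v_h)^{-1}$, it follows that
\[
J^{(k)}=1-\frac H{\alpha\sigma k}+\frac{\log k}{(\alpha\sigma k)^2}\sum_h\gamma_h+O(k^{-2}).
\]
For GRPO, $b_{hj}=-\sqrt{(G-2)/2}$. The claimed expansion therefore holds with
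\[
D=\frac1{2\alpha^2\sigma}\sum_{h,j}\Big(b_{hj}+b_{jh}+\sqrt{2(G-2)}\Big),
\]
where $b$ now refers to ungated SGPO.

By symmetry, $b_{hj}+b_{jh}$ is the conditional expectation of $A_1+A_2$. Lemma~\ref{lem:std}(iii) gives $A_1+A_2\ge-\sqrt{2(G-2)}$, strictly when the two scores differ. Every summand of $D$ is thus nonnegative. Scores drawn from $Q_1\ne Q_H$ differ with positive probability, so the summand $(h,j)=(1,H)$ is positive.
\end{proof}

\begin{remark}
Standardization fixes the norm of the advantage vector. In a mixed group, any part of that norm used to rank the wrong responses is taken from the contrast between correct and wrong ones. In an all-negative group there is no such contrast to lose. The deficit in Theorem~\ref{thm:ungated} is of lower order than the error $1-J^{(k)}$ itself, and the theorem says nothing against ungated SGPO early in training.
\end{remark}

\section{Discussions}
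\paragraph{The hypotheses of Theorem~\ref{thm:main}.} Take $H=K=G=2$ and an exact judge. Then $(W_1,W_2)$ is $(p_1,p_1^2p_2)$ for SGPO and $(p_1p_2,p_1p_2)$ for GRPO. One step from a common policy gives
\[
\log J^+_\SG-\log J^+_\GR=\eta\,p_1\eps_1\eps_2(\eps_1-p_2\eps_2)+O(\eta^2).
\]
The leading term is negative at $(p_1,p_2)=(0.9,0.5)$, so the theorem does not extend to arbitrary initializations. It is positive when $p_1=p_2$ and changes sign if the judge reverses the order of the two errors, so monotonicity cannot be dropped either.

Some bound on the step size is also necessary. In the same example with $p_1=p_2=\frac12$, the failure probability after one step is of order $e^{-\eta/16}$ for SGPO and $e^{-\eta/8}$ for GRPO as $\eta\to\infty$. We do not claim that the threshold $H(K-1)/K$ is optimal.

\paragraph{Scope.} Our results concern expected updates of a tabular policy on a prompt with one correct response. They do not cover sampling noise in the update, shared parameters, or judges whose errors depend on the text beyond its first-error position. They count iterations and do not charge for calls to the judge.

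\section{Conclusion}
The per-iteration advantage of SGPO over GRPO holds for all horizons, action sets and group sizes, and for any informative monotone judge. With an exact judge, the learning time falls from exponential to polynomial in the horizon, and we have determined its order. For groups of three or more, the per-iteration guarantee fails if partial credit is also given in mixed groups. Finding analogous comparisons for sampled updates and for problems with several correct solutions remains open.

\appendix
\section{Related Works}\label{app:related}
\paragraph{All-negative groups.} The closest work is \citet{Chen25}. We take from it the algorithm, the model, and the plan of combining a one-step inequality with the monotonicity of the GRPO map. Their induction tracks the success probability, whereas ours tracks the harmonic mean of the step accuracies. \citet{Agrawal26} also confine process supervision to all-negative groups. They motivate this by the imperfection of learned rewards and support it empirically. Theorem~\ref{thm:ungated} gives a reason for the restriction that applies even to an exact judge.

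\paragraph{Process and outcome rewards.} \citet{MHE26} show that process rewards let policy gradient methods overcome a barrier set by the base model under outcome rewards. \citet{Fu26} prove an exponential gap in the signal-to-noise ratio of gradient estimators. Exponential lower bounds for exact softmax policy gradient appear in \citet{Li21}. These results do not order two learning curves at every iteration. Partial credit can also hurt: \citet{Shang26} exhibit settings in which it keeps a policy on partially correct outputs, and \citet{Singh26} find that per-update gains from dense rewards can disappear at matched compute.

\paragraph{Technical tools.} It is known that the expected GRPO update with binary rewards is a scalar multiple of $\nabla J$ \citep{Davis25,Bay26}, and Lemma~\ref{lem:update}(iii) is an instance of this. The description of the vertices in Lemma~\ref{lem:mixture} is a finite case of the characterization of extreme points under majorization by \citet{KMS21}. The constraints there resemble the feasibility conditions of \citet{Border91}. We give direct proofs of the facts we use.

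\section{Missing Proofs}\label{app:proofs}
We begin with classical facts about standardized vectors. The bound $|A_1|\le\sigma$ is the Laguerre--Samuelson inequality. Note that $\sum_iA_i=0$, and that $\sum_iA_i^2=G$ unless all rewards agree.

\begin{lemma}\label{lem:std}
The advantages in \eqref{eq:adv} have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $|A_1|\le\sigma$. If $r_2=\dots=r_G$, then $A_1=\sigma\,\mathrm{sign}(r_1-r_2)$. Otherwise $A_1$ is strictly increasing in $r_1$.
\item If the rewards are not all equal, then $\max_iA_i\ge1/\sigma$ and $\min_iA_i\le-1/\sigma$.
\item For an index set $I$ of size $n$, we have $|\sum_{i\in I}A_i|\le\sqrt{n(G-n)}$. If $0<n<G$, equality requires the rewards to be constant on $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be the mean of $r_2,\dots,r_G$, and put $V=\sum_{i\ge2}(r_i-\mu)^2$ and $y=r_1-\mu$. Then
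\[
A_1=\frac{(G-1)y}{\sqrt{GV+(G-1)y^2}},
\]
with $0/0=0$, which gives (i). For (ii), let $m=\max_iA_i$. Averaging $(m-A_i)(A_i+\sigma)\ge0$ over $i$ gives $m\sigma\ge1$, and the minimum is symmetric. For (iii), apply the Cauchy--Schwarz inequality to $\sum_iA_i(\one\{i\in I\}-n/G)$.
\end{proof}

The next lemma derives the population dynamics.

\begin{lemma}\label{lem:update}
Let the judge be monotone, and let the wrong actions after each correct prefix be equally likely.
\begin{enumerate}[label=(\roman*),nosep]
\item For all three methods, \eqref{eq:pg} preserves this symmetry and takes the form \eqref{eq:update}.
\item For all three methods, \eqref{eq:Wbounds} holds.
\item For GRPO, $\bar A(h)=-w(J)$ and $W_h=w(J)\le\sigma J$ for all $h\le H$.
\item For SGPO with an informative judge, $W_1>W_H$.
\end{enumerate}
\end{lemma}
\begin{proof}
By exchangeability, $\EE A_1=0$ and $\EE A_1^2\le1$, and the parameter increment is $\frac\eta H\EE[A_1\nabla_\theta\log\pi_\theta(\mathbf y_1)]$.

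(i) The derivative of $\log\pi_\theta(\mathbf y_1)$ in the correct logit at step $h$ is $s_h=\eps_h\one\{\tau_1>h\}-p_h\one\{\tau_1=h\}$. Since $p_hd_h=\eps_hP_h$ and $\sum_{t>h}d_t=P_h$, we have $\EE[A_1s_h]=\eps_hW_h$. The increments of the $K$ logits at this prefix sum to zero, and those of the wrong logits are equal by symmetry. The gap between the correct logit and each wrong one therefore grows by $\frac\eta H\cdot\frac K{K-1}\eps_hW_h=\Delta_h$. This is \eqref{eq:update}.

(ii) Using a common uniform variable and quantile functions, couple scores $\rho_h\sim Q_h$ so that $\rho_1\le\dots\le\rho_H<1$. Fix responses $2,\dots,G$ and their scores. Let response $1$ have $\tau_1=t$, with score $\rho_t$ if $t\le H$. We claim that $A_1$ is nondecreasing in $t$.

For GRPO and ungated SGPO this follows from Lemma~\ref{lem:std}(i). SGPO agrees with GRPO if some other response is correct. If none is, Lemma~\ref{lem:std}(i) gives monotonicity for $t\le H$, and $t=H+1$ gives the largest possible value $\sigma$. This proves the claim.

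Hence $\bar A$ is nondecreasing, and $W_h=\sum_td_t\max\{\bar A(t)-\bar A(h),0\}$ is nonincreasing in $h$. With probability $J^{G-1}$ all other responses are correct, and then $A_1$ jumps from $-\sigma$ to $0$ between $t=H$ and $t=H+1$. So $W_H=J(\bar A(H+1)-\bar A(H))\ge\sigma J^G$. The bound $W_h\le2\sigma P_h$ follows from $|A_1|\le\sigma$. Finally,
\[
\eps_hW_h=\EE[A_1s_h]\le(\EE s_h^2)^{1/2}=(P_{h-1}p_h\eps_h)^{1/2}\le\tfrac12 .
\]

(iii) With binary rewards, a wrong response in a group with $S$ correct ones has advantage $-\sqrt{S/(G-S)}$. So $\bar A(h)=-w(J)$ for all $h\le H$, and $W_h=\EE A_1-\bar A(h)=w(J)$. For integers $0\le s<G$ we have $\sqrt{s/(G-s)}\le s/\sigma$, whence $w(J)\le\sigma J$.

(iv) Since $Q_1\ne Q_H$, there is an $s$ with $\PP(\rho_1\le s<\rho_H)>0$. Condition on the positive-probability event that responses $2,\dots,G$ all err at step $1$. Realize the score of response $2$ as $\rho_1'$, where $(\rho_h')$ is an independent copy of the coupling. By symmetry between the two copies, $\rho_1\le\rho_1'\le s<\rho_H$ has positive probability. On this event, in either case of Lemma~\ref{lem:std}(i), $A_1$ is strictly larger for $t=H$ than for $t=1$. Together with the claim in (ii), this gives $\bar A(H)>\bar A(1)$. Therefore $W_1-W_H\ge J(\bar A(H)-\bar A(1))>0$.
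\end{proof}

We next record how fast $w$ grows.

\begin{lemma}\label{lem:w}
The function $w$ is increasing on $(0,1)$, and $\lambda(J):=\sigma J(1-J)^{G-2}/w(J)$ lies in $(0,1]$. For $0<\bar J\le J<1$, we have $w(J)\ge(J/\bar J)^{\lambda(J)}w(\bar J)$.
\end{lemma}
\begin{proof}
Let $\psi(s)=\sqrt{s/(G-s)}$, which is increasing with $\psi(0)=0$ and $\psi(1)=1/\sigma$. With $S'\sim\mathrm{Bin}(G-2,J)$,
\[
w'(J)=(G-1)\,\EE[\psi(S'+1)-\psi(S')]\ge\sigma(1-J)^{G-2},
\]
where we kept only the term $S'=0$. Thus $Jw'(J)/w(J)\ge\lambda(J)$. Moreover,
\[
\frac1{\lambda(J)}=\frac1\sigma\sum_{s=1}^{G-1}\binom{G-1}s\psi(s)\Big(\frac J{1-J}\Big)^{s-1}
\]
is nondecreasing in $J$, and the term $s=1$ contributes $1$. So $\lambda\le1$, and
\[
\log\frac{w(J)}{w(\bar J)}\ge\int_{\bar J}^J\lambda(t)\,\frac{dt}t\ge\lambda(J)\log\frac J{\bar J}.\qedhere
\]
\end{proof}

The following lemma is the structural step. It reduces the effect of the judge to one inequality.

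\begin{lemma}\label{lem:mixture}
For SGPO with a monotone judge, there are $\omega_1,\dots,\omega_H>0$ such that
\[
W_h=w(J)\big(1-\lambda(J)+\lambda(J)\omega_h\big)\qquad\text{and}\qquad\sum_h\ell_h\log\omega_h\ge0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a polytope that contains every judge.} Let $\mathcal N$ be the event that all $G$ responses are wrong, and let $\kappa=\sigma(1-J)^{G-2}$. The advantages of SGPO and GRPO agree outside $\mathcal N$, and those of GRPO vanish on $\mathcal N$. Hence $\bar A(H+1)$ is the same for both methods, and for SGPO
\[
\bar A(t)=-w(J)+\kappa u^*_t\quad(t\le H),\qquad u_t^*:=\kappa^{-1}\EE[A_1\one_{\mathcal N}\mid\tau_1=t].
\]
For $u\in\mathbb R^H$ and $0\le h\le H$, put $C_h(u)=\sum_{h<t\le H}d_tu_t$. Let $\Gamma(s)=(s-J)(1-s)$ and
\[
\mathcal P=\big\{u:\ C_0(u)=0,\ \text{ and }\ u_h\le u_{h+1},\ C_h(u)\le\Gamma(P_h)\ \text{ for }1\le h<H\big\}.
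\]
On $\mathcal P$, the equality $C_h=\Gamma(P_h)=0$ holds for $h=0$ and $h=H$.

We claim that $u^*\in\mathcal P$. It is nondecreasing because $\bar A$ is, and $C_0(u^*)=0$ because the advantages in a group sum to zero. Conditionally on $\mathcal N$, the size $N$ of $I=\{i:\tau_i>h\}$ has law $\mathrm{Bin}(G,v)$ with $v=(P_h-J)/(1-J)$. The integer $N(G-N)$ is either $0$ or at least $\sigma^2$. Lemma~\ref{lem:std}(iii) thus gives $\sum_{i\in I}A_i\le N(G-N)/\sigma$. Since $\EE[N(G-N)\mid\mathcal N]=G\sigma^2v(1-v)$,
\[
\kappa C_h(u^*)=\frac{(1-J)^G}G\,\EE\Big[\sum_{i\in I}A_i\,\Big|\,\mathcal N\Big]\le\sigma(1-J)^Gv(1-v)=\kappa\,\Gamma(P_h).
\]
This proves the claim.

Define the affine functions
\[
\omega_h(u)=1+\frac{C_h(u)-P_hu_h}J .
\]
By the definition of $W_h$ and Lemma~\ref{lem:update}(iii), $W_h=w(J)+\kappa(C_h(u^*)-P_hu_h^*)$. Since $\kappa J=\lambda(J)w(J)$, this is the stated formula with $\omega_h=\omega_h(u^*)$.

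\emph{Step 2: the vertices.} On $\mathcal P$ we have $C_h\ge0$, because $u$ is nondecreasing with weighted mean zero. As $u_h=(C_{h-1}-C_h)/d_h$, the set $\mathcal P$ is bounded, and so it is the convex hull of its vertices.

Suppose that $u\in\mathcal P$ and $C_h=\Gamma(P_h)$ for some $1\le h<H$. The divided difference of $\Gamma$ at $s,s'$ is $1+J-s-s'$. The bounds on $C_{h-1}$ and $C_{h+1}$ therefore give
\[
u_h\le1+J-P_{h-1}-P_h<1+J-P_h-P_{h+1}\le u_{h+1}.
\]
So at most one of the two inequalities with index $h$ is tight. A vertex needs at least $H-1$ tight inequalities, so exactly one is tight for each $h$.

A vertex therefore splits $\{1,\dots,H\}$ into consecutive blocks $(i,j]$ on which $u$ is constant, with $C_i=\Gamma(P_i)$ and $C_j=\Gamma(P_j)$. For $h\in(i,j]$ we get $u_h=1+J-P_i-P_j$ and $C_h=C_j+(P_h-P_j)u_h$. Hence
\[
\omega_h(u)=1+\frac{\Gamma(P_j)-P_ju_h}J=\frac{P_iP_j}J>0 .
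\]

\emph{Step 3: telescoping.} Write $L_h=-\log P_h$. At a vertex,
\[
\sum_h\ell_h\log\omega_h(u)=\sum_{\text{blocks }(i,j]}(L_j-L_i)(L_H-L_i-L_j)=L_H^2-L_H^2=0 .
\]
Each $\omega_h$ is affine and positive at the vertices, so it is positive on $\mathcal P$. The function $\sum_h\ell_h\log\omega_h(u)$ is concave and vanishes at the vertices, so it is nonnegative on $\mathcal P$.
\end{proof}

The next lemma is the analytic step in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:key}
Let $H\ge2$, and let $\ell_h>0$ and $\omega_h>0$ satisfy $\sum_h\ell_h\log\omega_h\ge0$. Put $L=\sum_h\ell_h$, $\bar\ell=\log(\frac1H\sum_he^{\ell_h})$, $B=H\bar\ell-L$ and $R(\ell)=(e^\ell-1)^{3/2}e^{-\ell/2}$. Then
\[
\sum_hR(\ell_h)\sqrt{\omega_h}\ge e^{-B/2}HR(\bar\ell).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: removing $\omega$.} Let $\varphi(\ell)=\ell\log(R(\ell)/\ell)$, with $\varphi(0)=0$. The AM--GM inequality with weights $\ell_h/L$ and the hypothesis give
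\[
\sum_hR(\ell_h)\sqrt{\omega_h}\ge L\exp\Big(\frac1L\sum_h\varphi(\ell_h)+\frac1{2L}\sum_h\ell_h\log\omega_h\Big)\ge L\exp\Big(\frac1L\sum_h\varphi(\ell_h)\Big).
\]
Fix $L$. It suffices to show that the continuous function
\[
F=\frac1L\sum_h\varphi(\ell_h)+\log\frac LH+\frac{H\bar\ell-L}2-\log R(\bar\ell)
\]
is nonnegative on the simplex $\{\ell_h\ge0,\ \sum_h\ell_h=L\}$. It vanishes when all coordinates are equal. We show that no other point is a minimizer.

\emph{Step 2: the curvature of $\varphi$.} Let $f(\ell)=\log\frac{e^\ell-1}\ell=\log\int_0^1e^{s\ell}\,ds$. This function is smooth and convex with $f'(0)=\frac12$, so $f'\ge\frac12$ on $[0,\infty)$. We have
\[
\varphi(\ell)=\tfrac32\ell f(\ell)+\tfrac12\ell\log\ell-\tfrac12\ell^2 .
\]
Moving a small mass $t$ from a positive coordinate to a zero coordinate changes $F$ by $\frac1{2L}t\log t+O(t)<0$. So all coordinates of a minimizer are positive. Using $1/\ell=e^\ell/(e^\ell-1)-f'(\ell)$, we also find
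\begin{equation}\label{eq:curv}
\varphi''(\ell)=\tfrac52f'(\ell)+\tfrac32\ell f''(\ell)-1+\frac{e^\ell}{2(e^\ell-1)}\ge\frac14+\frac{e^\ell}{2(e^\ell-1)} .
\end{equation}

\emph{Step 3: the first-order condition.} At a minimizer, put
\[
x_h=e^{\ell_h}-1,\qquad X=\sum_hx_h,\qquad \bar\eps=1-e^{-\bar\ell},\qquad M=\tfrac12L\big(3-(H+1)\bar\eps\big).
\]
We have $(\log R)'(\bar\ell)=\frac3{2\bar\eps}-\frac12$ and $\partial\bar\ell/\partial\ell_h=\bar\eps e^{\ell_h}/X$. Treating $L$ as a constant,
\[
L\,\frac{\partial F}{\partial\ell_h}=\varphi'(\ell_h)-\frac MXe^{\ell_h},
\]
and these numbers must agree for all $h$. Suppose that $\ell_i<\ell_j$. Integrate \eqref{eq:curv}, and use $\log(s/t)\ge2(s-t)/(s+t)$ for $s\ge t>0$ together with $x_i+x_j\le X$. This gives
\[
\frac MX(x_j-x_i)=\varphi'(\ell_j)-\varphi'(\ell_i)\ge\frac14\log\frac{1+x_j}{1+x_i}+\frac12\log\frac{x_j}{x_i}\ge(x_j-x_i)\Big(\frac1{2(2+X)}+\frac1X\Big).
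\]
Consequently,
\begin{equation}\label{eq:M}
M\ge1+\frac X{2(2+X)}>1 .
\end{equation}

\emph{Step 4: \eqref{eq:M} is impossible.} Let $Y=H\bar\ell$, so that $L\le Y\le X$. Since $M>0$,
\[
M\le\tfrac12Y\big(3-(H+1)\bar\eps\big)=\tfrac12\bar\ell\cdot H(3-\bar\eps-H\bar\eps).
\]
If $Y\le1$, then $\bar\eps\ge\bar\ell/(1+\bar\ell)=Y/(H+Y)\ge Y/(H+1)$. Hence $M\le Y(3-Y)/2\le1$, contradicting \eqref{eq:M}.

If $Y>1$, then $X>1$ and \eqref{eq:M} gives $M>\frac76$. There are two cases.
\begin{itemize}
\item If $\bar\eps\ge\frac35$, then $t\mapsto t(3-\bar\eps-t\bar\eps)$ is nonincreasing for $t\ge2$. So $M\le3\bar\ell(1-\bar\eps)=3\bar\ell e^{-\bar\ell}\le3/e<\frac76$.
\item If $\bar\eps<\frac35$, put $q=e^{-\bar\ell}\in(\frac25,1)$. Maximizing the same quadratic over all $t$, and using $\bar\eps=2\sqrt q\sinh(\bar\ell/2)\ge\sqrt q\,\bar\ell$, we get
\[
M\le\frac{\bar\ell(3-\bar\eps)^2}{8\bar\eps}\le\frac{(2+q)^2}{8\sqrt q}.
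\]
The last expression decreases for $q<\frac23$ and increases for $q>\frac23$. Its values at $q=\frac25$ and $q=1$ are $\frac{9\sqrt{10}}{25}<1.14$ and $\frac98$. Both are less than $\frac76$.
\end{itemize}
Each case is a contradiction. So the minimizer has equal coordinates, and $F\ge0$.
\end{proof}

The final lemma supplies the lower bound on the update used in Theorem~\ref{thm:time}.

\begin{lemma}\label{lem:exact}
For SGPO with an exact judge, $W_h\ge P_hP_{h-1}^{G-1}/(G\sigma)$.
\end{lemma}
\begin{proof}
Let $A_1'$ be the advantage of response $1$ after $\tau_1$ is replaced by $h$. Then $W_h=\EE[\one\{\tau_1>h\}(A_1-A_1')]$, and the integrand is nonnegative by the proof of Lemma~\ref{lem:update}(ii).

Let $\mathcal E$ be the event that $\tau_1>h$ and $h\le\tau_i\le\tau_1$ for all $i$. By exchangeability,
\[
\PP(\mathcal E)\ge\frac1G\,\PP\big(\min_i\tau_i\ge h,\ \max_i\tau_i>h\big)\ge\frac{P_hP_{h-1}^{G-1}}G .
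\]
On $\mathcal E$, response $1$ has a largest reward in the original group and a smallest reward in the modified group, so $A_1\ge0\ge A_1'$. With an exact judge, the rewards of a group are all equal only if all its $\tau_i$ are equal. This cannot hold for both groups. Lemma~\ref{lem:std}(ii) then gives $A_1-A_1'\ge1/\sigma$ on $\mathcal E$, and the bound follows.
\end{proof}

\end{document}
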